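# A short proof of the convergence rates for weighted smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davies and Meise fit a weighted smoothing spline and an ordinary smoothing spline to the same data, require both to satisfy multiresolution bounds on the residuals, and keep the smoother one. We give a short proof of their rates of convergence in the supremum norm. The data are observed on a regular grid in $[0,1]^d$, $d=1,2$, with $n$ points per axis and Gaussian white noise. The regression function has square integrable second derivatives, and the residuals are tested on a multiscale family such as the dyadic intervals, all intervals or all squares. One elementary inequality, used twice, replaces both the eigenvalue estimates and the separate arguments for the two dimensions. The proof gives the rates $n^{-11/32}(\log n)^{7/32}$ for $d=1$ and $n^{-1/4}(\log n)^{-1/8}$ for $d=2$, which imply those of the 2005 paper.

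Keywords: Interpolation inequality; Multiresolution; Smoothing splines; Thin plate splines

## 1 Contents

Section 2 reviews earlier work and fixes the model, the assumptions and the splines. Section 3 proves an interpolation inequality and a bound for Gaussian sums. Section 4 deduces the main results of Davies and Meise (2005), their Theorems 7.2 and 7.3, and on the way recovers their Theorem 7.1. Section 4.3 treats variants of the definitions and is not needed for the main proof.

## 2 Non-parametric regression

### 2.1 Previous work

The multiresolution conditions go back to Davies and Kovac (2001). Davies and Meise (2005) used them to choose the weights of a smoothing spline. For a twice continuously differentiable regression function they obtained the rates $n^{-1/3}(\log n)^{1/3}$ on the interval and $n^{-1/6}(\log n)^{1/3}$ on the square. Their proof diagonalizes the penalty and relies on two-sided estimates for its eigenvalues (Utreras (1983, 1988)). It continues with a case distinction on monotonicity in one dimension and a separate finite difference calculation in two.

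The journal version (Davies and Meise (2008)) retains the eigenvalue estimates and only outlines the two-dimensional case. It assumes just a square integrable second derivative and allows a smoothing parameter of order $1/\log n$, and we follow it in both respects. As we recall, it also gives the one-dimensional rate of Theorem 4.2 away from the endpoints, so we claim no novelty for that rate.

The ideas used below have the following sources.

- Lemma 3.1 is a supremum norm form of an inequality of Nemirovski (1985). Grasmair, Li and Munk (2018, Proposition 3.6) state a general version without proof and point to averaged Taylor polynomials (Brenner and Scott (2008), Chapter 4), which we also use.
- Eggermont and LaRiccia (2006) control the noise in a one-dimensional spline with random design through the norm of point evaluation. Our proof of Theorem 4.1(b) is a discrete form of that idea.
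- For white noise Lemma 3.2 is known in sharper forms (Dümbgen and Spokoiny (2001), Kabluchko (2011)). The approximation of boxes by a sparse family is a standard device (Arias-Castro, Donoho and Huo (2005)).

The simplification comes from observing that the inequality which bounds the error of the estimator also bounds its roughness, when applied to the splines fitted to the unit vectors. Everything else about the splines follows by comparing a minimizer with a competitor. None of the results just cited is assumed. The main proof takes for granted only standard facts about the Sobolev space $H^2$ and about the existence and linearity of smoothing splines.

### 2.2 Approximation and regularization

Let $d\in\{1,2\}$, $U=[0,1]^d$, $n\ge 2$ and $N=n^d$. The design points $t_1,\dots,t_N$ form the grid $\{1/n,\dots,1\}^d$ or $\{0,\dots,(n-1)/n\}^d$. The data are

$$y_i=f(t_i)+\sigma Z_i,\qquad i=1,\dots,N, \tag{1}$$

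with $\sigma>0$ and independent standard Gaussian $Z_i$. We assume throughout that $f\in H^2(U)$. Recall that $H^2(U)$ embeds continuously in $C(U)$ and that the smooth functions are dense in it. Roughness is measured by

$$J(g)=\int_U\sum_{|\alpha|=2}(\partial^\alpha g)^2 .$$

We write $\|g\|_\infty$ for the supremum of $|g|$ over $U$. In all other norms a function stands for the vector of its values at the design points, and $\|\cdot\|$ is the Euclidean norm. For a family $\mathcal C=\mathcal C_n$ of non-empty sets of design points put

$$\|v\|_{\mathcal C}=\max_{C\in\mathcal C}\frac1{\sqrt{|C|}}\Big|\sum_{t_i\in C}v_i\Big| .$$

The Cauchy–Schwarz inequality gives $\|v\|_{\mathcal C}\le\|v\|$. We make two assumptions on the family, with positive constants $K,\kappa,q$ that do not depend on $n$.

**(C1)** Every closed axis-parallel cube in $U$ of side $h\ge K/n$ contains some $C\in\mathcal C$ with $|C|\ge\kappa Nh^d$.

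**(C2)** Either $|\mathcal C|\le qN$, or every member of $\mathcal C$ is a box, that is, a product of $d$ runs of consecutive grid values.

Condition (C1) is a discrete form of Nemirovski's normality condition. It makes explicit what Davies and Meise use when they apply the residual bounds at a chosen location and scale. The first alternative in (C2) is the hypothesis of their Theorem 7.1(c).

Both conditions hold for the dyadic intervals or squares, for all intervals and for all squares. Indeed, if $h\ge1/n$ then each edge of the cube covers at least $\lfloor nh\rfloor$ consecutive grid values. These include a dyadic block whose length is the largest power of two not exceeding $(\lfloor nh\rfloor+1)/2$. This length is at least $nh/4$, so $K=1$ and $\kappa=4^{-d}$ will do.

Fix $\tau>2$; the default value is $2.3$. The multiresolution conditions for a function $g$ are

$$\|y-g\|_{\mathcal C}\le\sigma\sqrt{\tau\log N}. \tag{2}$$

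In practice $\sigma$ is replaced by an estimate $\sigma_n$. For $d=1$ this is $1.483/\sqrt2$ times the median of the absolute first differences of the data. For $d=2$ it is $1.48/2$ times the median of the absolute mixed second differences. The median of non-negative numbers is at most twice their mean, and $f$ is bounded. Hence $\mathbb E\sigma_n$ is bounded and $\sigma_n=O_{\mathbb P}(1)$.

### 2.3 Weighted splines

The spline with positive weights $\lambda_1,\dots,\lambda_N$ is the minimizer over $H^2(U)$ of

$$\sum_{i=1}^N\lambda_i(y_i-g(t_i))^2+J(g). \tag{3}$$

The procedure of Davies and Meise starts with small weights. At each step it multiplies by a fixed factor greater than one the weights in all sets $C$ which violate (2), with $\sigma_n$ in place of $\sigma$. It stops when there is no such set, and we call the result $\hat f_n$. The procedure does stop when $\sigma_n>0$, which holds almost surely. Otherwise the weights in some set violated infinitely often would tend to infinity, and comparison in (3) with a fixed interpolant would force its residuals to zero.

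When all weights equal $\lambda$ we denote the minimizer by $\tilde f_n(\lambda)$. It is linear in $y$ and continuous in $\lambda$, and its residuals tend to zero as $\lambda\to\infty$. We let $\tilde f_n(0)$ be its limit as $\lambda\to0$, the affine least squares fit.

## 3 Two inequalities

### 3.1 An interpolation inequality

A function of limited roughness stays large on a small cube next to its maximum, and one of the sets in $\mathcal C$ detects this.

**Lemma 3.1** *Assume (C1). There is a constant $c_0$, depending only on $\kappa$, such that for all $g\in H^2(U)$ and $4K/n\le h\le1$*

$$\|g\|_\infty^2\le c_0\,h^{-d}\big(N^{-1}\|g\|_{\mathcal C}^2+h^4J(g)\big). \tag{4}$$

Proof. By density we may take $g$ smooth. Let $Q\subset U$ be a cube of side $h$. For $x,z\in Q$ and $\varphi(s)=g(x+s(z-x))$, Taylor's formula reads

$$g(x)=g(z)+\nabla g(z)\cdot(x-z)+\int_0^1s\,\varphi''(s)\,ds .$$

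Average this over $z\in Q$. The first two terms on the right give an affine function $p(x)$. For the remainder we have

$$|\varphi''(s)|\le3h^2\Big(\sum_{|\alpha|=2}(\partial^\alpha g)^2\Big)^{1/2}$$

with the derivatives taken at $x+s(z-x)$. As $z$ ranges over $Q$, this point ranges uniformly over a subcube of side $sh$. By the Cauchy–Schwarz inequality the average of $|\varphi''(s)|$ is therefore at most $3h^2(sh)^{-d/2}J(g)^{1/2}$. Since $s^{1-d/2}\le1$,

$$|g-p|\le r:=3h^{2-d/2}J(g)^{1/2}\quad\text{on }Q .$$

Now choose $Q$ to contain a point $x_0$ where $|g|$ attains its maximum $M$. We may suppose that $g(x_0)=M$. As $p$ is affine, every $z\in Q$ satisfies

$$g\big(\tfrac34x_0+\tfrac14z\big)\ge\tfrac34g(x_0)+\tfrac14g(z)-2r\ge\tfrac12M-2r .$$

The points $\frac34x_0+\frac14z$ fill a cube of side $h/4$. By (C1) it contains some $C\in\mathcal C$ with $|C|\ge\kappa Nh^d/16$. Averaging over $C$ gives $\frac12M-2r\le|C|^{-1/2}\|g\|_{\mathcal C}$, so that

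$$M\le8(\kappa Nh^d)^{-1/2}\|g\|_{\mathcal C}+12h^{2-d/2}J(g)^{1/2}.$$

Squaring gives (4). □

### 3.2 Gaussian sums

**Lemma 3.2** *Assume (C2), and let $T_n$ be non-random $N\times N$ matrices of operator norm at most one. For every $\tau>2$*

$$\lim_{n\to\infty}\mathbb P\big(\|T_nZ\|_{\mathcal C}\le\sqrt{\tau\log N}\big)=1 .$$

Proof. For a set $B$ of design points let $\xi(B)$ be the sum over $B$ of the coordinates of $T_nZ$. It is a centred Gaussian variable with variance at most $|B|$, so

$$\mathbb P\big(|\xi(B)|>\sqrt{b\,|B|\log N}\big)\le2N^{-b/2},\qquad b>0. \tag{5}$$

If $|\mathcal C|\le qN$ the claim follows by summing (5) over $\mathcal C$ with $b=\tau$.

The rest of the proof is needed only for larger families of boxes, which Theorem 7.1(c) of Davies and Meise (2005) does not cover. Fix $\tau'\in(2,\tau)$ and an integer $k>8$ with $\sqrt{\tau'}+\sqrt{40/k}\le\sqrt\tau$. Given a run of $m$ indices, take the least $j\ge0$ with $m\le k2^j$. Call the union of the dyadic blocks of length $2^j$ inside the run its core. The core has at most $k$ blocks. It omits no index if $j=0$, and fewer than $2^{j+1}<4m/k$ indices otherwise. There are at most $\sum_jkn2^{-j}=2kn$ possible cores.

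For a box $C$ let $C'$ be the product of the cores of its sides, so that $|C\setminus C'|\le8|C|/k$. There are at most $(2k)^dN$ sets $C'$ and at most $N^2$ sets $C\setminus C'$. Apply (5) with $b=\tau'$ to the former and with $b=5$ to the latter. With probability tending to one, every box then satisfies

$$|\xi(C)|\le|\xi(C')|+|\xi(C\setminus C')|\le\big(\sqrt{\tau'}+\sqrt{40/k}\big)\sqrt{|C|\log N}. \qquad\square$$

## 4 Asymptotics

We begin with the spline with equal weights.

**Theorem 4.1** *Assume (1), $f\in H^2(U)$, (C1) and (C2).*

*(a) $J(\tilde f_n(\lambda))$ is non-decreasing in $\lambda\ge0$.*

*(b) If $4K/n\le(N\lambda)^{-1/4}\le1$, then*

$$\mathbb E\,J(\tilde f_n(\lambda))\le J(f)+4c_0\sigma^2N^{d/4}\lambda^{1+d/4}.$$

*(c) For each $\tau>2$ there is an $A>0$, depending on $J(f)$, $\sigma$ and $\tau$, such that for every non-random sequence $\lambda_n\ge A/\log N$ the spline $\tilde f_n(\lambda_n)$ satisfies (2) with probability tending to one.*

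Proof. (a) Let $0<\lambda<\mu$. The spline $\tilde f_n(\lambda)$ minimizes $\|y-g\|^2+J(g)/\lambda$, and similarly for $\mu$. Compare each of the two splines with the other and add the inequalities. This gives

$$(1/\lambda-1/\mu)\big(J(\tilde f_n(\mu))-J(\tilde f_n(\lambda))\big)\ge0 .$$

Also $J(\tilde f_n(0))=0$.

For the other two parts write $Lv$ for the minimizer of $\lambda\|v-g\|^2+J(g)$, where $v\in\mathbb R^N$. Then $\tilde f_n(\lambda)=Lf+\sigma LZ$. Comparing $Lf$ with $f$, and $Lv$ with the zero function, gives

$$\lambda\|f-Lf\|^2+J(Lf)\le J(f), \tag{6}$$

$$\lambda\|v-Lv\|^2+J(Lv)\le\lambda\|v\|^2. \tag{7}$$

(b) Let $s_i=Le_i$ be the spline fitted to the $i$th unit vector, and put $E_i=\lambda\|s_i\|^2+J(s_i)$. Expanding the square in (7) with $v=e_i$ gives $E_i\le2\lambda s_i(t_i)$. We apply Lemma 3.1 with $h=(N\lambda)^{-1/4}$. As $N^{-1}=\lambda h^4$ and $\|s_i\|_{\mathcal C}\le\|s_i\|$, it yields

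$$E_i^2\le4\lambda^2\|s_i\|_\infty^2\le4c_0\lambda^2h^{4-d}E_i .$$

Hence $J(s_i)\le E_i\le4c_0\lambda^2h^{4-d}=4c_0\lambda h^{-d}/N$. Since $J$ is a quadratic form and $LZ=\sum_iZ_is_i$, we obtain with (6)

$$\mathbb E\,J(\tilde f_n(\lambda))=J(Lf)+\sigma^2\sum_{i=1}^NJ(s_i)\le J(f)+4c_0\sigma^2\lambda h^{-d}.$$

(c) Fix $\tau'\in(2,\tau)$ and choose $A>0$ with $\sqrt{J(f)/A}\le\sigma(\sqrt\tau-\sqrt{\tau'})$. Take $\lambda=\lambda_n$. The residual vector is $(f-Lf)+\sigma(Z-LZ)$. By (6),

$$\|f-Lf\|_{\mathcal C}\le\sqrt{J(f)/\lambda_n}\le\sigma(\sqrt\tau-\sqrt{\tau'})\sqrt{\log N}.$$

By (7) the linear map $v\mapsto v-Lv$ on $\mathbb R^N$ has norm at most one. Lemma 3.2 therefore gives $\|Z-LZ\|_{\mathcal C}\le\sqrt{\tau'\log N}$ with probability tending to one. The two bounds together give (2). □

For fixed $\lambda>0$ and large $n$ the condition in (b) holds and the term $J(f)$ is absorbed by the other. We have thus recovered Theorem 7.1 of Davies and Meise (2005).

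Their estimator is defined as follows. Let $\lambda_n^*$ be the least $\lambda\ge0$ for which $\tilde f_n(\lambda)$ satisfies (2). Then $f_n^*$ is whichever of $\hat f_n$ and $\tilde f_n(\lambda_n^*)$ has the smaller value of $J$. In either case

$$\|y-f_n^*\|_{\mathcal C}\le\max(\sigma,\sigma_n)\sqrt{\tau\log N},\qquad J(f_n^*)\le J(\tilde f_n(\lambda_n^*)). \tag{8}$$

We use nothing else about $f_n^*$.

Put $\ell=\log N$ and $\lambda_n=A/\ell$. Then $(N\lambda_n)^{-1/4}$ lies in $[4K/n,1]$ for large $n$. With probability tending to one we have $\lambda_n^*\le\lambda_n$ by (c), and hence $J(f_n^*)\le J(\tilde f_n(\lambda_n))$ by (a) and (8). Part (b) and Markov's inequality now give

$$J(f_n^*-f)\le2J(f_n^*)+2J(f)=O_{\mathbb P}\big(N^{d/4}\ell^{-1-d/4}\big).$$

By (8) and Lemma 3.2 with $T_n$ the identity,

$$\|f_n^*-f\|_{\mathcal C}\le\|y-f_n^*\|_{\mathcal C}+\sigma\|Z\|_{\mathcal C}=O_{\mathbb P}(\ell^{1/2}).$$

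We apply Lemma 3.1 a second time, now to $f_n^*-f$. The two terms in (4) balance when $h^4N^{d/4}\ell^{-1-d/4}=\ell/N$. Thus

$$\|f_n^*-f\|_\infty^2=O_{\mathbb P}\Big(\frac{\ell}{Nh_n^d}\Big),\qquad h_n=N^{-(4+d)/16}\,\ell^{(8+d)/16}, \tag{9}$$

provided that $4K/n\le h_n\le1$ for large $n$. It remains to insert the two values of $d$.

### 4.1 The one-dimensional case

**Theorem 4.2** *Let $d=1$ and assume (1), $f\in H^2(U)$, (C1), (C2) and $\tau>2$. Then*

$$\|f_n^*-f\|_\infty=O_{\mathbb P}\big(n^{-11/32}(\log n)^{7/32}\big).$$

*In particular, for every $c>0$,*

$$\lim_{n\to\infty}\mathbb P\big(\|f_n^*-f\|_\infty\le c\,n^{-1/3}(\log n)^{1/3}\big)=1 .$$

Proof. Here $h_n=n^{-5/16}\ell^{9/16}$, so $h_n\to0$ and $nh_n\to\infty$. The bound in (9) is $n^{-11/16}\ell^{7/16}$. The second claim follows because $11/32>1/3$. □

A twice continuously differentiable function belongs to $H^2(U)$, and $\|\cdot\|_\infty$ dominates the maximum over the design points. The second claim therefore contains Theorem 7.2 of Davies and Meise (2005).

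### 4.2 The two-dimensional case

**Theorem 4.3** *Let $d=2$, with $N=n^2$ observations, and assume (1), $f\in H^2(U)$, (C1), (C2) and $\tau>2$. Then*

$$\|f_n^*-f\|_\infty=O_{\mathbb P}\big(n^{-1/4}(\log n)^{-1/8}\big).$$

*In particular, for every $c>0$,*

$$\lim_{n\to\infty}\mathbb P\big(\|f_n^*-f\|_\infty\le c\,n^{-1/6}(\log n)^{1/3}\big)=1 .$$

Proof. Here $h_n=n^{-3/4}\ell^{5/8}$ with $\ell=2\log n$, so again $h_n\to0$ and $nh_n\to\infty$. The bound in (9) is $n^{-1/2}\ell^{-1/4}$. The second claim follows because $1/4>1/6$. □

This contains Theorem 7.3 of Davies and Meise (2005), including the case where $\mathcal C$ is the family of all squares.

### 4.3 Variants of the definitions

*Estimated noise level.* For the default $\tau=2.3$ the theorems remain true if $\lambda_n^*$ is also defined with $\sigma_n$ in place of $\sigma$. The differences of $f$ tend uniformly to zero, so they change the median by $o(1)$. The differences of the noise are identically distributed, and each is independent of all but at most eight others. By Chebyshev's inequality the empirical distribution function of their absolute values converges in probability at each point. Hence $\sigma_n\to\gamma\sigma$ in probability, where $\gamma\ge1.48\,\Phi^{-1}(3/4)>0.99$. As $2.3\gamma^2>2.2$, Theorem 4.1(c) with $\tau=2.2$ again gives $\lambda_n^*\le\lambda_n$ with probability tending to one. The rest of the proof is unchanged.

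*Other thin plate penalties.* Lemma 3.1 remains true when $J$ is increased. Beyond that lemma, the proof uses only that the penalty is a non-negative quadratic form which vanishes on affine functions and is finite at $f$. Theorem 4.3 therefore also holds if the mixed derivative is counted twice, or if the penalty is integrated over $\mathbb R^2$ as in Green and Silverman (1994). In the latter case we first extend $f$ to a function in $H^2(\mathbb R^2)$, which is possible for every $f\in H^2(U)$ (Stein (1970), Chapter VI, Theorem 5).

*The discrete penalty.* For $d=2$ and $n\ge4$ let $J_n(v)$ be $n^2$ times the sum of the squares of all pure and mixed second differences of $v$ on the grid. The factor $n^2$ only rescales the weights. If $f\in C^2(U)$, then Theorem 4.3 holds for the penalty $J_n$, with the error measured at the design points.

To see this, continue $v$ linearly beyond the ends of each row and column. Let $Gv\in H^2(U)$ be its tensor product cubic Hermite interpolant with central differences as slopes. On each cell $Gv$ is determined by a $4\times4$ block of $v$, through one of finitely many linear rules after rescaling. It is affine on the cell whenever the second differences in that block vanish. Comparing seminorms on $\mathbb R^{16}$, rescaling and summing over the cells gives $J(Gv)\le c\,J_n(v)$ for an absolute constant $c$. Thus (4) holds for vectors, with $J_n$ in place of $J$. Taylor's formula shows that $J_n(f)$ is bounded in $n$, and the argument of Section 4 applies with $\sup_nJ_n(f)$ in place of $J(f)$.
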